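\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pconv}{\stackrel{p}{\longrightarrow}}
\newcommand{\dconv}{\stackrel{d}{\longrightarrow}}
\newcommand{\Fo}{\bm F^0}
\newcommand{\Fop}{\bm F^{0\prime}}
\newcommand{\Lo}{\bm\Lambda^0}
\newcommand{\Lop}{\bm\Lambda^{0\prime}}
\newcommand{\tF}{\tilde{\bm F}}
\newcommand{\tL}{\tilde{\bm\Lambda}}
\newcommand{\tC}{\tilde{\bm C}}
\newcommand{\bB}{\bm B}
\newcommand{\bD}{\bm D}
\newcommand{\bE}{\bm E}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bK}{\bm K}
\newcommand{\bQ}{\bm Q}
\newcommand{\bS}{\bm S}
\newcommand{\bU}{\bm U}
\newcommand{\bV}{\bm V}
\newcommand{\bX}{\bm X}
\newcommand{\be}{\bm e}
\newcommand{\SF}{\bm\Sigma_F}
\newcommand{\SL}{\bm\Sigma_\Lambda}

\begin{document}
\title{\large\textsc{A Short Proof of the Limit Theory for\\ Factor Models with Weaker Loadings}}
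\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai and Ng (2023) showed that principal component estimates remain consistent, and under further rate conditions asymptotically normal, when the squared loadings on factor $k$ add up to order $N^{\alpha_k}$ instead of $N$. This paper gives a short proof of their theorem. Once the loadings are scaled, the left and right singular vectors of the data solve two equations of the same form. Orthonormality bounds the rotation matrices in these equations, and substituting each equation into the other yields the rates and the limiting distributions. Equal and unequal strengths are treated together. The only perturbation theory needed is a pair of textbook inequalities for singular values.
\end{abstract}

JEL Classification: C30, C38

Keywords: principal components, weak factors, singular vectors, rotation matrix.

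\newpage
\baselineskip=17pt

\section{Introduction}

The large sample theory of principal components (PC) in a panel of $N$ units and $T$ periods goes back to \citet{sw02}, \citet{bn02} and \citet{bai03}. These papers take the loadings $\Lo$ to be strong, so that $\Lop\Lo$ grows like $N$. If it does not grow at all, the estimator is inconsistent \citep{onatski12}. \citet{bn23}, henceforth BN, cover the range in between by giving the $k$-th of $r$ factors a strength $\alpha_k\in(0,1]$. Their main theorem says that the weakest strength $\alpha_r$ governs the behavior of the estimator. Subject to conditions on the relative size of $N$ and $T$, the factor space and the individual loadings are consistently estimated if $\alpha_r>0$, the individual factors are if $\alpha_r>1/3$, and the estimates are asymptotically normal if $\alpha_r>1/2$.

The proof in BN builds on the simplified strong factor analysis of \citet{bn20}. It splits the sample covariance matrix into four terms, finds the limit of a rotation matrix, relates it to four other rotation matrices, and then bounds a list of cross products between the estimation errors and the noise. Unequal strengths require a second round of this work. Later treatments obtain refinements by first re-normalizing the model \citep{juy}, by establishing a triangular structure for the rotation \citep{wz}, or by leave-one-out analysis \citep{cy,fyz}.

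In this paper, we prove the theorem without these steps. The argument rests on two observations. First, with the right scaling, the singular vectors $\bU$ and $\bV$ of the data satisfy
\[
\bU=\bU_0\bH+\bE\bV\bS^{-1},\qquad \bV=\bV_0\bK+\bE'\bU\bS^{-1},
\]
where $\bU_0$, $\bV_0$ and $\bE$ are the scaled factors, loadings and errors, and $\bS$ holds the singular values. The last terms are small and $\bU$, $\bV$ have orthonormal columns. The $r\times r$ matrices $\bH$, $\bK$ and their inverses must therefore be bounded, however unequal the strengths are. Second, substituting each equation into the other leaves a remainder of order
\begin{equation}\label{eq:eta}
\eta=\frac{N+T}{TN^{\alpha_r}}=\frac1{N^{\alpha_r}}+\frac{N^{1-\alpha_r}}{T}.
\end{equation}
The average errors then follow by taking norms, and the limiting distributions by multiplying by one row or column of the error matrix. The four rate conditions that BN need for normality say exactly that $\sqrt N\eta\to0$ and $\sqrt T\eta\to0$.

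We recover Propositions 1--7 of BN and their results on individual consistency, with the same rotation matrices and rate conditions. Section 2 states the assumptions and derives the two equations. Section 3 treats the average errors and Section 4 the distribution theory. Section 5 computes the constants in the asymptotic variances and relates the argument to earlier work.

Throughout, $\sigma_k(\bm A)$ is the $k$-th largest singular value of $\bm A$, $\|\bm A\|=\sigma_1(\bm A)$ is the spectral norm, and $\|\bm A\|_F\le\sqrt{\mathrm{rank}(\bm A)}\,\|\bm A\|$ is the Frobenius norm. The stochastic order of a matrix refers to its spectral norm. Limits are taken as $N,T\to\infty$ with $r$, $i$ and $t$ fixed. We use Weyl's inequality and the product inequality \citep[Section 3.3]{hj}:
\begin{gather}
|\sigma_k(\bm A+\bm\Delta)-\sigma_k(\bm A)|\le\|\bm\Delta\|,\label{eq:weyl}\\
\sigma_r(\bm A_1)\sigma_r(\bm A_2)\,\sigma_k(\bm W)\le\sigma_k(\bm A_1\bm W\bm A_2')\le\|\bm A_1\|\|\bm A_2\|\,\sigma_k(\bm W).\label{eq:prod}
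\end{gather}
In (\ref{eq:prod}), $\bm W$ is $r\times r$, $\bm A_1$ and $\bm A_2$ have full column rank, and $k\le r$.

\section{The Econometric Setup}

The $T\times N$ data matrix is
\[
\bX=\bm C^0+\be,\qquad \bm C^0=\Fo\Lop,
\]
where $\Fo$ is $T\times r$ with rows $F_t^{0\prime}$ and $\Lo$ is $N\times r$ with rows $\Lambda_i^{0\prime}$. The $t$-th row of $\be$ is $e_t'$ and its $i$-th column is $e_i$. Let $\bS=\diag(s_1,\dots,s_r)$ contain the $r$ largest singular values of $\bX/\sqrt T$ in decreasing order, and let $\bU$ and $\bV$ contain corresponding left and right singular vectors. Thus
\begin{equation}\label{eq:svd}
\frac{\bX}{\sqrt T}\bV=\bU\bS,\qquad \frac{\bX'}{\sqrt T}\bU=\bV\bS,\qquad \bU'\bU=\bV'\bV=\bm I_r.
\end{equation}
The PC estimates are $\tF=\sqrt T\bU$, $\tL=\bV\bS$ and $\tC=\tF\tL'$.

\subsection{Weaker Loadings}

Fix $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. Put $b_k=N^{\alpha_k/2}$, $\bB=\diag(b_1,\dots,b_r)$ and $b=b_r$. The homogeneous case is $\bB=b\bm I_r$. Define
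\[
\zeta_t=\bB^{-1}\Lop e_t,\qquad \xi_i=T^{-1/2}\Fop e_i,
\]
and let $M$ be a constant that does not depend on $i$, $t$, $N$ or $T$.

\paragraph{Assumption A1:} (i) $\|\be\|^2=O_p(N+T)$; (ii) $\mathbb E\|e_t\|^2\le MN$ and $\mathbb E\|e_i\|^2\le MT$.

\paragraph{Assumption A2:} (i) $F_t^0=O_p(1)$ and $\Fop\Fo/T\pconv\SF>0$; (ii) $\|\Lambda_i^0\|\le M$ and $\bB^{-1}\Lop\Lo\bB^{-1}\pconv\SL>0$.

\paragraph{Assumption A3:} For each $i$ and $t$, (i) $\mathbb E\|\zeta_t\|^2\le M$; (ii) $e_t'\be'\Fo=O_p(N+T)$; (iii) $\mathbb E\|\xi_i\|^2\le M$; (iv) $e_i'\be\Lo\bB^{-1}=O_p\big((T+b_1\sqrt T)/b\big)$; (v) $\Fop\be\Lo=O_p(b_1\sqrt T)$.

\paragraph{Assumption A4:} $N^{1-\alpha_r}/T\to0$, or equivalently $\eta\to0$.

\bigskip
We call these four conditions Assumption A. They are implied by the assumptions of BN in both the homogeneous and the heterogeneous case. A1 follows from their A1(ii)(b) and (d), while A3 and A4 are their A3$'$ and A4$'$. In A2 we do not require $\SL$ to be diagonal, and eigenvalues need not be distinct until Section 5.

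Scale the model as
\begin{equation}\label{eq:model}
\frac{\bX}{\sqrt T}=\bU_0\bB\bV_0'+\bE,\qquad \bU_0=\frac{\Fo}{\sqrt T},\quad \bV_0=\Lo\bB^{-1},\quad \bE=\frac{\be}{\sqrt T}.
\end{equation}
Then $\bU_0'\bU_0\pconv\SF$, $\bV_0'\bV_0\pconv\SL$, $\zeta_t=\bV_0'e_t$ and $\xi_i=\bU_0'e_i$. The conditions on the errors give
\begin{gather}
\|\bE\|^2=O_p(b^2\eta),\qquad \bE\bV_0=O_p(1),\qquad \bE'\bU_0=O_p(\sqrt{N/T}),\label{eq:norms}\\
\bU_0'\bE\bV_0=O_p(b\eta),\qquad \frac{e_t'\bE'\bU_0}{\sqrt N}=O_p(b\eta),\qquad \frac{e_i'\bE\bV_0}{\sqrt T}=O_p(b\eta).\label{eq:cross}
\end{gather}
The first bound in (\ref{eq:norms}) is A1(i). The other two follow from A3(i) and (iii), because $\|\bE\bV_0\|_F^2=T^{-1}\sum_t\|\zeta_t\|^2$ and $\|\bE'\bU_0\|_F^2=T^{-1}\sum_i\|\xi_i\|^2$. The bounds in (\ref{eq:cross}) follow from A3(v), (ii) and (iv) respectively, because $b\eta=(N+T)/(Tb)$, $b\le\sqrt N$ and $b_1\sqrt T\le N+T$.

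\subsection{Two Identities and Two Matrices}

Inserting (\ref{eq:model}) into (\ref{eq:svd}) gives
\begin{subequations}\label{eq:id}
\begin{align}
\bU&=\bU_0\bH+\bE\bV\bS^{-1}, & \bH&=\bB\bV_0'\bV\bS^{-1},\label{eq:idU}\\
\bV&=\bV_0\bK+\bE'\bU\bS^{-1}, & \bK&=\bB\bU_0'\bU\bS^{-1}.\label{eq:idV}
\end{align}
\end{subequations}
By the next lemma, $\bS$, $\bH$ and $\bK$ are invertible with probability tending to one, and we work on that event.

\begin{lemma}\label{lem:bounded}
Under Assumption A,
\begin{itemize}
\item[i.] $s_k/b_k$ and $b_k/s_k$ are $O_p(1)$ for $k=1,\dots,r$;
\item[ii.] $\bH\bH'\pconv\SF^{-1}$ and $\bK\bK'\pconv\SL^{-1}$, so that $\bH$, $\bK$ and their inverses are $O_p(1)$.
\end{itemize}
\end{lemma}

\paragraph{Proof:} By (\ref{eq:weyl}) and (\ref{eq:prod}),
\[
\sigma_r(\bU_0)\sigma_r(\bV_0)\,b_k-\|\bE\|\le s_k\le\|\bU_0\|\|\bV_0\|\,b_k+\|\bE\|.
\]
Since $\|\bE\|=o_p(b)$, this proves (i). In particular $\bS^{-1}=O_p(1/b)$, so (\ref{eq:idU}) gives $\bU_0\bH=\bU+O_p(\sqrt\eta)$. As $\bU'\bU=\bm I_r$, the matrix $\bm W=(\bU_0'\bU_0)^{1/2}\bH$ satisfies $\bm W'\bm W\pconv\bm I_r$. Because $\bm W$ is square, also $\bm W\bm W'\pconv\bm I_r$, which is the claim for $\bH$. The same argument applied to (\ref{eq:idV}) gives the claim for $\bK$. $\Box$

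\bigskip
Now substitute each of the two identities into the other:
\begin{subequations}\label{eq:exp}
\begin{align}
\bU-\bU_0\bH&=\bE\bV_0\bK\bS^{-1}+\bE\bE'\bU\bS^{-2},\label{eq:expU}\\
\bV-\bV_0\bK&=\bE'\bU_0\bH\bS^{-1}+\bE'\bE\bV\bS^{-2}.\label{eq:expV}
\end{align}
\end{subequations}
By Lemma \ref{lem:bounded}, $\bK\bS^{-1}$ and $\bH\bS^{-1}$ are $O_p(1/b)$, and the last term of each line is $O_p(\eta)$. No further expansion will be needed.

To return to the original scale, let $\bG=\bU_0'\bU=\Fop\tF/T$, so that $\bK\bS=\bB\bG$. Then (\ref{eq:id}) reads
\begin{equation}\label{eq:errors}
\tF-\Fo\bH=\be\bV\bS^{-1},\qquad \tL-\Lo\bG=(\bV-\bV_0\bK)\bS=\be'\bU/\sqrt T.
\end{equation}
These are the rotations used by BN. In their notation $\bG'=\bH_{NT,3}^{-1}$ and $\bH=\Lop\tL(\tL'\tL)^{-1}=\bH_{NT,4}$. The matrix $\bH_{NT}$ that they construct for unequal strengths also equals $\bH$: after its diagonal factors are cancelled, it is $\Lop(\Lo\Fop+\be')\tF\bS^{-2}/T=\Lop\tL\bS^{-2}$.

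\section{Average Errors in Estimation}

\subsection{The Factors and the Loadings}

Take norms in (\ref{eq:expU}), and in (\ref{eq:expV}) after multiplying on the right by $\bS$. By (\ref{eq:norms}),
\begin{equation}\label{eq:avg}
\frac1{\sqrt T}\|\tF-\Fo\bH\|=O_p\Big(\frac1b+\eta\Big),\qquad \|\tL-\Lo\bG\|=O_p\Big(\sqrt{\frac NT}+b\eta\Big).
\end{equation}
Since $b\eta=1/b+N/(Tb)\le1/b+\sqrt{\eta N/T}$, we have proved the following.

\begin{proposition}\label{prop:avg}
Under Assumption A,
\begin{align*}
\frac1T\|\tF-\Fo\bH\|_F^2&=O_p\Big(\frac1{N^{\alpha_r}}\Big)+O_p\Big(\frac{N^{2-2\alpha_r}}{T^2}\Big),\\
\frac1N\|\tL-\Lo\bG\|_F^2&=O_p\Big(\frac1T\Big)+O_p\Big(\frac1{N^{1+\alpha_r}}\Big).
\end{align*}
\end{proposition}
This is Proposition 6 of BN, with $1/T$ in place of their $N^{\alpha_1-\alpha_r}/T$. Their extra factor comes from bounding $\bH$ by $O_p(b_1/b)$ instead of $O_p(1)$.

\subsection{Other Rotation Matrices}

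In the homogeneous case, BN state the average errors with $\bH_{NT,0}=\Lop\Lo\bG\bS^{-2}$. A change of rotation costs only $O_p(\eta)$.

\begin{lemma}\label{lem:rot}
Under Assumption A, $\bG'=\bH^{-1}+O_p(\eta)$. In the homogeneous case, also $\bH_{NT,0}=\bH+O_p(\eta)$.
\end{lemma}

\paragraph{Proof:} Let $\bm\Delta=\bU-\bU_0\bH$, which is $O_p(\sqrt\eta)$. By (\ref{eq:exp}) and the first bound in (\ref{eq:cross}), both $\bU_0'\bm\Delta$ and $\bV_0'(\bV-\bV_0\bK)$ are $O_p(\eta)$. Hence
\[
\bm I_r-\bG'\bH=\bU'\bm\Delta=\bH'\bU_0'\bm\Delta+\bm\Delta'\bm\Delta=O_p(\eta).
\]
If $\bB=b\bm I_r$, then $\bH-\bH_{NT,0}=b\bV_0'(\bV-\bV_0\bK)\bS^{-1}=O_p(\eta)$. $\Box$

\bigskip
In the homogeneous case $\Lo=O_p(b)$. Replacing $(\bH,\bG)$ by $(\bH_{NT,0},\bH_{NT,0}^{\prime-1})$ therefore adds $O_p(\eta)$ and $O_p(b\eta)$ to the two bounds in (\ref{eq:avg}), which already contain these terms. This gives Propositions 1 and 2 of BN.

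\subsection{The Common Component}

Their Proposition 3 requires no assumption on the strength of the loadings.

\begin{proposition}\label{prop:avgC}
Under Assumption A1(i), $\frac1{NT}\|\tC-\bm C^0\|_F^2=O_p(\frac1N)+O_p(\frac1T)$.
\end{proposition}

\paragraph{Proof:} As $\bm C^0$ has rank at most $r$, (\ref{eq:weyl}) gives $\|\bX-\tC\|=\sigma_{r+1}(\bX)\le\|\be\|$. Thus $\tC-\bm C^0$ has spectral norm at most $2\|\be\|$ and rank at most $2r$, and $\|\tC-\bm C^0\|_F^2\le8r\|\be\|^2$. $\Box$

\section{Distribution Theory}

By (\ref{eq:errors}), the errors in $\tilde F_t$ and $\tilde\Lambda_i$ are determined by $\bV'e_t$ and $\bU'e_i$. Multiply (\ref{eq:expV}) on the left by $e_t'$ and (\ref{eq:expU}) by $e_i'$. The first term on the right of each is controlled by (\ref{eq:cross}), and the second by $e_t=O_p(\sqrt N)$ and $e_i=O_p(\sqrt T)$. Hence, under Assumption A,
\begin{subequations}\label{eq:rows}
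\begin{align}
\bS(\tilde F_t-\bH'F_t^0)&=\bV'e_t=\bK'\zeta_t+O_p(\sqrt N\eta),\label{eq:rowF}\\
\sqrt T(\tilde\Lambda_i-\bG'\Lambda_i^0)&=\bU'e_i=\bH'\xi_i+O_p(\sqrt T\eta).\label{eq:rowL}
\end{align}
\end{subequations}
By Lemma \ref{lem:rot} and $\|\Lambda_i^0\|\le M$, the expansion of the loadings also holds with $\bH^{-1}$ in place of $\bG'$.

Since $\zeta_t$ and $\xi_i$ are $O_p(1)$, the error in $\tilde\Lambda_i$ is $O_p(T^{-1/2}+\eta)$ and the error in $\tilde F_t$ is $O_p(1/b+\sqrt N\eta/b)$. Here $\sqrt N\eta/b=N^{(1-3\alpha_r)/2}+N^{3(1-\alpha_r)/2}/T$, so we obtain the conditions of BN for individual consistency.

\begin{proposition}\label{prop:cons}
Under Assumption A, $\tilde\Lambda_i-\bG'\Lambda_i^0$ and $\tilde\Lambda_i-\bH^{-1}\Lambda_i^0$ are $o_p(1)$. If in addition $\alpha_r>1/3$ and $N^{3(1-\alpha_r)/2}/T\to0$, then $\tilde F_t-\bH'F_t^0=o_p(1)$, and consequently $\tilde C_{it}-C_{it}^0=o_p(1)$.
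\end{proposition}

For normality, the leading terms in (\ref{eq:rows}) must have normal limits and the remainders must vanish.

\paragraph{Assumption B:} $\zeta_t\dconv\mathcal N(0,\bm\Gamma_t)$ and $\xi_i\dconv\mathcal N(0,\bm\Phi_i)$.

\paragraph{Assumption C:} $\sqrt N\eta\to0$ and $\sqrt T\eta\to0$.

\bigskip
These are Assumptions B$'$ and C$'$ of BN. Indeed,
\[
\sqrt N\eta=N^{1/2-\alpha_r}+\frac{N^{3/2-\alpha_r}}{T},\qquad \sqrt T\eta=\frac{\sqrt T}{N^{\alpha_r}}+\frac{N^{1-\alpha_r}}{\sqrt T},
\]
and their four conditions, the first being $\alpha_r>1/2$, state that these four terms tend to zero. Multiplying (\ref{eq:rows}) by the bounded matrices $\bK^{\prime-1}$ and $\bH^{\prime-1}$ gives the central limit theorem.

\begin{proposition}\label{prop:clt}
Under Assumptions A, B and C,
\begin{itemize}
\item[i.] $\bK^{\prime-1}\bS(\tilde F_t-\bH'F_t^0)\dconv\mathcal N(0,\bm\Gamma_t)$;
\item[ii.] $\sqrt T\bH^{\prime-1}(\tilde\Lambda_i-\bG'\Lambda_i^0)\dconv\mathcal N(0,\bm\Phi_i)$, and $\bG'$ may be replaced by $\bH^{-1}$.
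\end{itemize}
\end{proposition}
Part (ii) is Proposition 7(ii) of BN. Their Propositions 4 and 7(i) are these statements with the normalizing matrices replaced by their limits, as we show in Section 5.

Turning to the common component, write
\[
\tilde C_{it}-C_{it}^0=(\bS^{-1}\tilde\Lambda_i)'\,\bS(\tilde F_t-\bH'F_t^0)+F_t^{0\prime}\bH(\tilde\Lambda_i-\bH^{-1}\Lambda_i^0).
\]
Under Assumption C, (\ref{eq:rowL}) and $\bK\bS=\bB\bG$ give $\bS^{-1}\tilde\Lambda_i=\bK'\bB^{-1}\Lambda_i^0+O_p(1/(b\sqrt T))$. When (\ref{eq:rows}) is inserted, the rotations enter the leading terms only through $\bK\bK'$ and $\bH\bH'$, whose limits are known from Lemma \ref{lem:bounded}. Thus
\begin{equation}\label{eq:C}
\tilde C_{it}-C_{it}^0=\Lambda_i^{0\prime}\bB^{-1}\big[\SL^{-1}\zeta_t+o_p(1)\big]+\frac{F_t^{0\prime}}{\sqrt T}\big[\SF^{-1}\xi_i+o_p(1)\big]+O_p\Big(\frac1{b\sqrt T}\Big).
\end{equation}
The variance associated with the two leading terms is
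\[
\omega_{it}^2=\Lambda_i^{0\prime}\bB^{-1}\SL^{-1}\bm\Gamma_t\SL^{-1}\bB^{-1}\Lambda_i^0+\frac1TF_t^{0\prime}\SF^{-1}\bm\Phi_i\SF^{-1}F_t^0.
\]
In their Proposition 5, BN take the limits in Assumption B to be joint, independent and nonsingular. Their standardization also treats $F_t^0$ and $\Lambda_i^0$ as given and not both zero. We write these conventions into the statement.\footnote{They cannot simply be omitted. The ratio is undefined if $F_t^0=\Lambda_i^0=0$. If $r=1$ and $\Lambda_i^0=0$, then by (\ref{eq:C}) it equals $\mathrm{sign}(F_t^0)\xi_i/\sqrt{\Phi_i}+o_p(1)$, whose limit is not determined by the marginal limit of $\xi_i$.}

\begin{proposition}\label{prop:cltC}
Let Assumptions A and C hold. Suppose that, conditionally on $(F_t^0,\Lambda_i^0)$, Assumption B holds jointly with independent limits and $\bm\Gamma_t,\bm\Phi_i>0$. Suppose also that $(\|F_t^0\|+\|\Lambda_i^0\|)^{-1}=O_p(1)$. Then
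\[
(\tilde C_{it}-C_{it}^0)/\omega_{it}\dconv\mathcal N(0,1).
\]
\end{proposition}

\paragraph{Proof:} For some constant $c>0$,
\[
\omega_{it}\ge c\Big(\|\bB^{-1}\Lambda_i^0\|+\frac{\|F_t^0\|}{\sqrt T}\Big)\ge c\,\frac{\|\Lambda_i^0\|+\|F_t^0\|}{\sqrt{N+T}},\qquad\text{while}\qquad \frac1{b\sqrt T}=\frac{\sqrt\eta}{\sqrt{N+T}}.
\]
All three remainders in (\ref{eq:C}) are therefore $o_p(\omega_{it})$. The leading terms sum to $\omega_{it}a'z$, where $z$ stacks $\bm\Gamma_t^{-1/2}\zeta_t$ and $\bm\Phi_i^{-1/2}\xi_i$, and $a$ is a unit vector determined by $(F_t^0,\Lambda_i^0,N,T)$. Conditionally, $z\dconv\mathcal N(0,\bm I_{2r})$, and every subsequence has a further one along which $a$ converges. Hence $a'z\dconv\mathcal N(0,1)$ conditionally, and so also unconditionally. $\Box$

\section{Limit Matrices for Homogeneous and Heterogeneous $\alpha$}

BN express the asymptotic variances through the limits $\bD_r$ and $\bQ$ of
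\[
\hat{\bD}=\bB^{-1}\bS,\qquad \hat{\bQ}=\bB^{-1}\frac{\tF'\Fo}{T}\bB=\hat{\bD}\bK'.
\]
In this notation, and under Assumption C, (\ref{eq:rowF}) is
\begin{equation}\label{eq:DQ}
\bB(\tilde F_t-\bH'F_t^0)=\hat{\bD}^{-2}\hat{\bQ}\,\zeta_t+o_p(1).
\end{equation}
It remains to find the two limits, which is a problem about $r\times r$ matrices.

Group together the factors of equal strength, and write $\bm A_{[g]}$ for the diagonal block of a matrix $\bm A$ that belongs to group $g$. Let $\SF=\bm P\bm P'$ and $\SL=\bm L\bm L'$ with $\bm P$ and $\bm L$ lower triangular. Take spectral decompositions
\[
\bm\Omega_g:=\bm L_{[g]}'\bm P_{[g]}\bm P_{[g]}'\bm L_{[g]}=\bm\Upsilon_{[g]}\bD_{[g]}^2\bm\Upsilon_{[g]}',
\]
with the positive diagonal entries of $\bD_{[g]}$ in decreasing order. Let $\bD_r$ and $\bm\Upsilon$ be the block diagonal matrices with blocks $\bD_{[g]}$ and $\bm\Upsilon_{[g]}$. The column signs of $(\bU,\bV)$ are arbitrary, and we choose them so that $\bm\Upsilon'\bm L'\bK$ has a nonnegative diagonal.

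\begin{lemma}\label{lem:limits}
Under Assumption A, $\hat{\bD}\pconv\bD_r$. If each $\bm\Omega_g$ has distinct eigenvalues, then $\hat{\bQ}\pconv\bD_r\bm\Upsilon'\bm L^{-1}$.
\end{lemma}

\paragraph{Proof:} By Lemmas \ref{lem:bounded} and \ref{lem:rot}, $\bG\bG'\pconv\SF$ and $\bK\bK'\pconv\SL^{-1}$. By the subsequence criterion for convergence in probability, we may assume that both hold almost surely and fix a sample path. Then $\bG$, $\bK$ and their inverses are bounded. So are $\hat{\bD}$ and its inverse, by (\ref{eq:prod}) applied to $\bS=\bK^{-1}\bB\bG$. Let $(\bar{\bG},\bar{\bK},\bar{\bD})$ be any limit point of $(\bG,\bK,\hat{\bD})$. Entry by entry, $\bB\bG=\bK\bS$ says that
\[
G_{jk}=(b_k/b_j)\,K_{jk}\hat D_{kk}.
\]
Hence $\bar{\bG}$ is block lower triangular, $\bar{\bK}$ is block upper triangular, and $\bar{\bG}_{[g]}=\bar{\bK}_{[g]}\bar{\bD}_{[g]}$. The matrices $\bm P^{-1}\bar{\bG}$ and $\bm R=\bm L'\bar{\bK}$ are orthogonal and block triangular, and therefore block diagonal. It follows that $\bar{\bG}_{[g]}\bar{\bG}_{[g]}'=\bm P_{[g]}\bm P_{[g]}'$ and $\bm L_{[g]}'\bar{\bG}_{[g]}=\bm R_{[g]}\bar{\bD}_{[g]}$, so
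\[
\bm\Omega_g=\bm R_{[g]}\bar{\bD}_{[g]}^2\bm R_{[g]}'.
\]
This is a spectral decomposition with ordered eigenvalues, so $\bar{\bD}=\bD_r$. If the eigenvalues are distinct, the sign convention forces $\bm R=\bm\Upsilon$, and then $\bar{\bD}\bar{\bK}'=\bD_r\bm\Upsilon'\bm L^{-1}$. $\Box$

\bigskip
In the homogeneous case there is one group, and $\bm\Omega_1=\bm L'\SF\bm L$ has the eigenvalues of $\SL\SF$. The condition in the lemma is then Assumption A2(iii) of BN. Moreover $\hat{\bQ}=\bG'$, so Lemma \ref{lem:rot} gives $\bH\pconv\bQ^{-1}$. Applying Slutsky's theorem to (\ref{eq:DQ}) and (\ref{eq:rowL}) yields Propositions 4 and 7(i) of BN.

\begin{proposition}\label{prop:var}
Let Assumptions A, B and C hold.
\begin{itemize}
\item[i.] If all strengths equal $\alpha$ and $\SL\SF$ has distinct eigenvalues, then with $\bQ=\bD_r\bm\Upsilon'\bm L^{-1}$,
\begin{align*}
\sqrt{N^\alpha}(\tilde F_t-\bH'F_t^0)&\dconv\mathcal N(0,\bD_r^{-2}\bQ\bm\Gamma_t\bQ'\bD_r^{-2}),\\
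\sqrt T(\tilde\Lambda_i-\bG'\Lambda_i^0)&\dconv\mathcal N(0,\bQ^{\prime-1}\bm\Phi_i\bQ^{-1}).
\end{align*}
\item[ii.] For arbitrary strengths, whenever $\hat{\bQ}$ has a constant probability limit $\bQ$,
\[
\bB(\tilde F_t-\bH'F_t^0)\dconv\mathcal N(0,\bD_r^{-2}\bQ\bm\Gamma_t\bQ'\bD_r^{-2}).
\]
\end{itemize}
\end{proposition}

For unequal strengths, BN define $\bQ$ as the limit of $\hat{\bQ}$, so its existence is part of their statement. Lemma \ref{lem:limits} identifies this limit and gives a condition for it to exist, which is automatic when no two strengths coincide.\footnote{With several groups, the relevant eigenvalues are those of the $\bm\Omega_g$ and not those of $\SL\SF$. Let $r=3$, $\alpha_1>\alpha_2=\alpha_3$ and $\SL=\bm I_3$, and let $\bm P$ be $\bm I_3$ with an additional one in position $(2,1)$. Then $\SL\SF$ has the distinct eigenvalues $1$ and $(3\pm\sqrt5)/2$, but $\bD_r=\bm I_3$.} Proposition \ref{prop:clt} and (\ref{eq:DQ}) hold whether or not it exists.

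Several ingredients of the proof are borrowed. The identities (\ref{eq:errors}) are the least squares normal equations. \citet{bn20,bn23} use them for the distribution theory, after consistency and the limit of the rotation have been obtained from $\bX\bX'$, and \citet{ltwx} use the first of them to study overfitted models. Treating the two singular vector equations as a pair goes back to \citet{wedin}. The substitution in (\ref{eq:exp}) is the first step of the Neumann series used by \citet{ebw} and \citet{ctp}. That the normalization makes a rotation nearly orthogonal is familiar for strong factors \citep{bn13,flm}, and the proof of Proposition \ref{prop:avgC} is a standard argument in low rank estimation. What is specific to our proof is the scaling of the second equation by $\bB$ and $\bS$. It allows orthonormality to bound $\bH$ and $\bK$ at the outset, after which the disparity of the strengths plays no part in the error analysis.

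The closest results are those of \citet{juy} and \citet{wz}, both of which already contain the sharper rate for the loadings in Proposition \ref{prop:avg}. \citet{juy} also prove normality of $\tilde C_{it}$ for unequal strengths. They first rotate the model so that it satisfies the PC normalization, assume separated signal eigenvalues, and place their moment conditions on the rotated parameters. In return they obtain inference about targets that do not depend on the estimator, which we do not consider. \citet{wz} study sparse loadings with $\alpha_r>1/2$ and allow a nondiagonal $\SL$. The block triangular form of $\bG$ is due to them. They use it to obtain rates, whereas here it serves only to evaluate constants. \citet{cy} and \citet{fyz} reach normality for $\alpha_r\le1/2$ under additional conditions on the distribution or dependence of the errors. Those results are not covered by our argument.

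\section{Conclusion}

The theory of BN follows from the two singular vector equations, one use of orthonormality, and one substitution. Its rate conditions can all be read from the squared noise-to-signal ratio $\eta$. The factor space and the individual loadings are consistently estimated when $\eta\to0$, and the individual factors when $N^{(1-\alpha_r)/2}\eta\to0$. The loadings are asymptotically normal when $\sqrt T\eta\to0$, and the factors when $\sqrt N\eta\to0$. Distinct eigenvalues are needed only to write the asymptotic variances as fixed matrices.

\end{document}
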